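# The Worst-Case Cost of Embedding Clipping in Fixed-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding clipping was introduced by Li et al. for private federated matrix factorization. It bounds gradient sensitivity by keeping all embeddings nonnegative, with squared norm at most the largest rating $R$. This paper determines how far that threshold must be raised before the clipped model can fit every rank-$p$ matrix with entries in $[0,R]$. We fix $p\ge 32$, allow embeddings of any dimension, and measure error over all entries. In the worst case over matrices of all sizes, root mean squared error $\eta R$ takes a threshold of $R\,\eta^{-\sqrt{p/8}+O(1)}$ as $\eta\to0$. The upper and lower exponents differ by at most 4, whatever the rank. We also obtain the worst-case threshold $R\,n^{1/2-\sqrt{2/p}+O(1/p)}$ for an exact fit of an $n\times n$ matrix, and the worst-case nonnegative dimension $\eta^{-\sqrt{p/2}+O(1)}$ for error $\eta R$. The upper bounds follow from a decomposition theorem for arbitrary nonnegative matrices of fixed rank. The lower bounds use explicit quaternionic matrices, which signed embeddings fit exactly at the original threshold.

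## 1 INTRODUCTION

Differentially private training needs a bound on the influence of each record. For federated matrix factorization, Li, Ding, Zhang, Li and Zhou [11] obtain one by projecting the user and item embeddings onto the set
$$u_i,v_j\ge0,\qquad \|u_i\|_2^2,\ \|v_j\|_2^2\le R. \tag{1}$$
Every prediction then lies in $[0,R]$, and one rating changes the gradient of an embedding by at most $2R^{3/2}$. Their vertical, horizontal and local algorithms all use this *embedding clipping*. One of its attractions is that the rating scale fixes the threshold, so no tuning is needed.

Li et al. note that (1) may reduce expressiveness, but they do not quantify the loss. We ask what threshold would suffice under the assumption that motivates matrix factorization, namely that the ratings have low rank.

### 1.1 Clipping and Error Models

A *rating matrix* is a fully specified $X\in[0,R]^{n\times m}$. A *nonnegative model* is a pair $U\in\mathbb R_{\ge0}^{n\times q}$, $V\in\mathbb R_{\ge0}^{m\times q}$ with rows $u_i$ and $v_j$. Its *dimension* $q$ may be any finite number.

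**Level.** The *level* of a model is the least $B$ such that all $\|u_i\|_2^2,\|v_j\|_2^2\le BR$. Constraint (1) allows level 1.

**Error.** The *error* of a model is $\operatorname{rms}(X-UV^\top)/R$, where $\operatorname{rms}$ is the root mean square of the entries.

**Worst-case costs.** We take suprema over rating matrices of rank at most $p$.

- $B(p,\eta)$ is the level needed for error at most $\eta$, over all sizes.
- $B_0(p,n)$ is the level needed for error zero, over size $n\times n$.
- $q(p,\eta)$ is the dimension needed for error at most $\eta$, over all sizes and with unrestricted level.

### 1.2 Our Contributions

**Theorem 1.** *Let $p\ge32$ and $\beta=\sqrt{p/8}$. There are constants $c,C>0$, depending only on $p$, such that for all $0<\eta\le1/2$ and $n\ge1$,*
$$
\begin{aligned}
&\text{(a)}& c\,\eta^{-(\beta-2)}&\le B(p,\eta)\le C\,\eta^{-(\beta+2)},\\
&\text{(b)}& c\,n^{\frac12-\frac1{2\beta-2}}&\le B_0(p,n)\le C\,n^{\frac12-\frac1{2\beta+6}},\\
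&\text{(c)}& c\,\eta^{-(2\beta-4)}&\le q(p,\eta)\le C\,\eta^{-(2\beta+6)}.
\end{aligned}
$$

Appendix C derives this theorem from the first two results below.

- Section 3 constructs rating matrices that signed embeddings fit exactly with squared norm $R$, while accurate nonnegative embeddings must be polynomially longer. Already at rank 28, no constant level suffices for an exact fit.
- Section 4 shows that no rank-$p$ matrix is substantially harder. Covering the rows by a net gives level $O_p(\eta^{-p/2})$. We reduce the exponent to $\sqrt{p/8}+O(1)$, which matches the construction including its leading constant. This is the main technical result.
- Section 5 gives the consequences for private training. On the hard matrices, raising the threshold increases sensitivity polynomially. Dropping the sign constraint increases it by a factor of two.

### 1.3 Related Work

For signed embeddings, the least level is the max-norm divided by $R$, and it is at most $\sqrt p$ [13]. Fawzi and Parrilo [3] introduced the nonnegative nuclear norm and used it to bound nonnegative rank from below. Our lower bound is proved for that norm.

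Squared inner products are classical hard instances for nonnegative factorization [1, 4]. Their analysis goes back to Razborov's corruption lemma [15], and was extended through junta approximations of rectangles [5, 9]. Kwan, Sauermann and Zhao [10] constructed matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$. The rank grows in these results, whereas we fix it and vary the accuracy. Our Lemma 1 is a corruption inequality in this tradition. The use of smoothed integer inner products to obtain small discrepancy in constant dimension follows Hatami, Hosseini and Lovett [6].

The closest upper bounds are Lovett's square-root bound for Boolean matrices [14] and the work of Hunter, Milojević, Sudakov and Tomon [7]. The latter finds large zero submatrices in nonnegative matrices that have small average and no entries in $(0,1)$. We assume no such gap, and we decompose the whole matrix.

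Three earlier ideas inform the decomposition. Tilting rows and columns in opposite random directions is related to Rothvoss's proof of Lovett's bound [16]. Taking many small tilts follows Eldan's stochastic localization [2]. Factoring small blocks that lie away from the zeros appears in [10, 17]. We are not aware of published work that determines the exponents in Theorem 1.

## 2 BACKGROUND

By scaling, we set $R=1$ except in Section 5. Matrix powers and the product $\circ$ are entrywise. The norm $\|A\|_r$ is the entrywise $\ell_r$ norm, and $\|A\|_{L^r}=(nm)^{-1/r}\|A\|_r$. An *atom* is a matrix $f\otimes g=fg^\top$ with $f,g\ge0$.

### 2.1 Nonnegative Models

A model is a sum of $q$ atoms. Put
$$\mathcal N(U,V)=\frac1{\sqrt{nm}}\sum_{w=1}^q\|U_{\cdot w}\|_2\|V_{\cdot w}\|_2 .$$

**Proposition 1.** *A model of level $B$ and dimension $q$ satisfies $\mathcal N\le B$ and $\mathcal N\le\sqrt q\,\operatorname{rms}(UV^\top)$. For every $q'\ge1$, some sum of $q'$ atoms is within rms distance $\mathcal N/\sqrt{q'}$ of $UV^\top$.*

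The first bound is Cauchy–Schwarz. The second, from [3], also uses that atoms have nonnegative inner products. The last statement is Maurey's sampling argument. Draw $q'$ atoms independently with probabilities proportional to their norms, and reweight to remove the bias. The expected squared error is at most $\mathcal N^2/q'$.

### 2.2 Two Classical Tools

Write $e(x)=e^{2\pi\mathrm i x}$.

**Proposition 2 (Large sieve [8]).** *Let $\mathcal Q$ be a product of four intervals of $L$ consecutive integers. Suppose the points $\alpha_j\in\mathbb R^4/\mathbb Z^4$ have pairwise $\ell_\infty$ distance at least $\sigma$. Then the matrix $[e(\langle\alpha_j,b\rangle)]_{j,\,b\in\mathcal Q}$ has squared spectral norm $O((L+1/\sigma)^4)$, with an absolute constant.*

For $1\le r\le\infty$ with conjugate exponent $r'$, define
$$\Phi_r(A)=\max\{\alpha^\top A\alpha' : \|\alpha\|_{r'},\|\alpha'\|_{r'}\le1\}.$$
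Hölder's inequality gives $\Phi_r(A)\le\|A\|_r$.

**Proposition 3 (Auerbach factorization).** *A matrix of rank at most $p$ can be written as $A=\sum_{l=1}^p x_l\otimes y_l$ with $\|x_l\|_r\le1$ and $\|y_l\|_r\le\Phi_r(A)$. In particular, $\|A\|_r\le p\,\Phi_r(A)$.*

Indeed, by Auerbach's lemma [12], the column space has a basis of unit vectors $x_l$ whose coordinate functionals have norm one. Extend these functionals to unit vectors $\alpha_l\in\ell_{r'}$, and set $y_l=A^\top\alpha_l$.

## 3 HARD RATING MATRICES

### 3.1 Construction

Identify the quaternions with $\mathbb R^4$. Fix $d\ge2$ and an odd integer $L$, and let
$$\mathcal Q=\{-\tfrac{L-1}2,\dots,\tfrac{L-1}2\}^4,\qquad \mathcal O=L\cdot\{-3dL,\dots,3dL\}^4,\qquad W=6dL^2 .$$
Elements of $\mathcal Q$ have norm at most $L$, and elements of $\mathcal O$ have norm at most $W$. Users $(a,x)$ and items $(b,y)$ both range over $\mathcal Q^d\times\mathcal O$, so $n=m=\Theta_d(L^{4d+4})$. The ratings are
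$$X_{(a,x),(b,y)}=\frac1{9W^2}\Big|\,y-x-\sum_{l=1}^d a_lb_l\Big|^2. \tag{2}$$

**Signed embeddings.** Consider the quaternion vectors
$$\alpha=\frac{(x/\sqrt W,\ \sqrt W,\ a)}{\sqrt{3W}},\qquad \alpha'=\frac{(-\sqrt W,\ y/\sqrt W,\ -b)}{\sqrt{3W}}.$$
Both have norm at most 1, and the rating is $|\sum_l\alpha_l\alpha'_l|^2\in[0,1]$. This equals $\operatorname{Re}\operatorname{tr}(PQ)$, where $P_{lj}=\bar\alpha_l\alpha_j$ and $Q_{lj}=\alpha'_l\overline{\alpha'_j}$.

The form $\operatorname{Re}\operatorname{tr}(PQ)$ is the Euclidean inner product on quaternionic Hermitian matrices of order $d+2$. The norms of $P$ and $Q$ are $|\alpha|^2$ and $|\alpha'|^2$. Hence $X$ has exact signed embeddings of norm at most 1 in real dimension $(d+2)(2d+3)$.

### 3.2 Analysis of the Required Level

**Theorem 2.** *For each $d\ge2$ there is $c_d>0$ such that the following holds for all sufficiently large odd $L$. Every nonnegative model for (2) with error at most $c_dL^{-4}$ satisfies $\mathcal N\ge c_dL^{2d-2}$.*

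The proof, in Appendix A, compares entries very close to the zeros of (2) with entries slightly farther away. The ratings are much larger on the second group. An atom can reproduce this difference only up to $O_d(L^{-2d})$ times its norm.

For $d=2$, the rank is at most 28 and an exact fit needs level $\Omega(n^{1/6})$.

## 4 FITTING EVERY LOW-RANK RATING MATRIX

### 4.1 A Decomposition Theorem

Let $p\ge9$, and choose parameters
$$\kappa=1+\sqrt{8/p},\qquad k=2/\kappa,\qquad r\in(k,2),\qquad s=r/k. \tag{3}$$
Then $1<\kappa<2$, $1<k<2$ and $s>1$.

**Theorem 3.** *Under (3), there is a constant $C_{p,r}$ such that every rating matrix $X$ of rank at most $p$ is a finite sum of atoms $z_w$ with*
$$\sum_w\|z_w\circ X^{k-1}\|_{L^s}\le C_{p,r}.$$

The constant does not depend on the matrix size. Since $s>1$, the theorem limits how much weighted mass the atoms can place on small sets of entries.

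The proof repeatedly multiplies rows and columns by opposite random weights, and shows that $\Phi_r^k$ decreases in expectation. After normalization, the top singular value contributes $-1$ to the drift. Each of the other $p-1$ contributes at most $(\kappa-1)^2/8=1/p$. This is the source of the constant 8.

### 4.2 From Atoms to Clipped Embeddings

We cut each atom into rectangles and discard the small ones. Theorem 3 bounds the resulting error, and the remaining rectangles give short embeddings.

**Theorem 4.** *Let $p\ge9$ and $\beta'>\sqrt{p/8}+1$. For every $\eta\in(0,1]$, every rating matrix $X$ of rank at most $p$ has a nonnegative model of error at most $\eta$ and level $O_{p,\beta'}(\eta^{-\beta'})$. The model satisfies $UV^\top\le X$ entrywise.*

Both theorems are proved in Appendix B.

## 5 CONSEQUENCES FOR PRIVATE TRAINING

The gradient of one squared residual with respect to $u_i$ has norm $2\|v_j\|_2\,|X_{ij}-\langle u_i,v_j\rangle|$. The noise in [11] is proportional to the maximum of this quantity over the feasible set. We compare three choices on the matrices (2), scaled by $R$.

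- *Keeping constraint (1).* For large $L$, every feasible model has error above $c_dL^{-4}$. This includes the output of `VFL-SGDMF`, for any privacy budget, dimension and number of iterations.
- *Raising the threshold.* At level $B\ge1$, the maximum is $2(BR)^{3/2}$. It is attained by equal embeddings and a zero rating. Admitting a model of error $\eta=c_dL^{-4}$ therefore multiplies the noise by $\Omega_d(\eta^{-3(d-1)/4})$.
- *Dropping nonnegativity.* With signed embeddings of squared norm at most $R$, the maximum is $4R^{3/2}$. The noise doubles, and the feasible set contains an exact fit of dimension $(d+2)(2d+3)$.

These comparisons concern the feasible sets and their noise calibration. They do not assert that noisy gradient descent finds the best feasible model, and they do not restrict methods that bound sensitivity in other ways.

## 6 CONCLUSION

For fixed rank $p$, the worst-case level of embedding clipping grows in $1/\eta$ with exponent $\sqrt{p/8}$, up to an additive 2. The upper bound is an existence result with very large constants in $p$. The lower bound does not address ranks below 28 or any particular dataset. Finding the exact exponents, and the least rank at which no constant level suffices, remains open.

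## A PROOF OF THE LOWER BOUND

### A.1 Preliminaries

Constants in this appendix depend only on $d$. Set $\rho=2d+2$, and fix an integer $D\ge\rho$ with
$$(D-\rho)^2\ge d(D+1)\rho^2+1. \tag{4}$$

We copy each row and column $L^4$ times. Precisely, we let $x$ and $y$ range over the integer cube $\mathcal O+\mathcal Q$, and round them to $\mathcal O$ when evaluating $X$, $U$ and $V$. This preserves the error and $\mathcal N$. There are now $n'=\Theta(L^{4d+8})$ users. Call a user *inner* if $\|x\|_\infty\le dL^2$. At least $n'/256$ users are inner.

Draw a uniform inner user $(a,x)$ and a uniform $b\in\mathcal Q^d$. Also draw independent noises $\varsigma_1,\dots,\varsigma_d$, each a sum of two independent uniform elements of $\mathcal Q$. Define two distributions on entries by
$$y_{\rm near}=x+\sum_{l}(a_lb_l+\varsigma_l),\qquad y_{\rm far}=y_{\rm near}-DL,$$
where $DL$ is a real quaternion. For large $L$, both offsets have $\ell_\infty$ norm at most $3dL^2$, so they index valid items. Put
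$$\Lambda(Y)=\mathbb E_{\rm far}Y-d(D+1)\,\mathbb E_{\rm near}Y.$$

**Lemma 1.** *Every atom satisfies $\Lambda(f\otimes g)\le O(L^{-2d})\,\|f\|_2\|g\|_2/n'$.*

To prove it, we use positivity-preserving operators on $\ell_2(\mathcal Q^d\times\mathbb Z^4)$. For $l\in[d]$ and an integer $j$, let
$$(T_{l,j}g)(a,x)=\mathbb E\,g(a^{l\to b_l},\ x+a_lb_l+\varsigma_l+jL),$$
where $a^{l\to b_l}$ replaces coordinate $l$ of $a$ by $b_l$.

**Lemma 2.** *The operator $\Delta_l=T_{l,0}-(D+1)T_{l,D}+D\,T_{l,D+1}$ has norm $O(L^{-2})$.*

### A.2 Proof of Theorem 2

Noise and rounding together move the quaternion in (2) by at most $\rho L$. Its norm is therefore at most $\rho L$ on near entries and at least $(D-\rho)L$ on far entries. By (4),
$$\Lambda(X)\ge L^2/(9W^2)=\Omega(L^{-2}).$$

Both distributions give each entry probability at most $(256/n')L^{-4d}L^{-4}$. Their densities relative to the uniform distribution are thus $O(L^4)$. If $Y=UV^\top$ has error $\eta$, Cauchy–Schwarz gives $|\Lambda(X-Y)|=O(L^2\eta)$.

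Summing Lemma 1 over the atoms of $Y$, we obtain
$$\Omega(L^{-2})\le O(L^{-2d})\,\mathcal N+O(L^2\eta).$$
The theorem follows when $c_d$ is small enough. □

### A.3 Proof of Lemma 1

Extend $g$ by zero, and set $g_0(b,y)=g(b,y-DL)$. Define
$$g_l=\big(T_{l,0}g_{l-1}-(D+1)T_{l,D}g_{l-1}\big)_+ .$$
Since $T_{l,D+1}g_{l-1}\ge0$, we have $0\le g_l\le|\Delta_lg_{l-1}|$. Lemma 2 gives $\|g_d\|_2=O(L^{-2d})\|g\|_2$.

The definition also gives
$$g_l\le T_{l,0}g_{l-1}\le g_l+(D+1)T_{l,D}g_{l-1}.$$
The left inequality implies $g_{l-1}\le T_{l-1,0}\cdots T_{1,0}g_0$. Apply $T_{d,0}\cdots T_{l+1,0}$ to the right inequality, and telescope over $l$:
$$T_{d,0}\cdots T_{1,0}g_0\le g_d+(D+1)\sum_{l=1}^dT_{d,0}\cdots T_{l,D}\cdots T_{1,0}g_0 .$$

At an inner user, the left side is the conditional mean of $g$ under the far distribution. Each term of the sum is its conditional mean under the near distribution. Multiplying by $f$ and averaging over inner users gives $\Lambda(f\otimes g)\le256\|f\|_2\|g_d\|_2/n'$. □

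### A.4 Proof of Lemma 2

Fix the coordinates of $a$ other than $l$, and take the Fourier transform in $x$. Consider a frequency $\theta\in[-\frac12,\frac12]^4\setminus\{0\}$, and write $\lambda=L|\theta|$. At this frequency, $\Delta_l$ is the product of three factors.

- *Shifts.* The scalar $1-(D+1)e(DL\theta_1)+D\,e((D+1)L\theta_1)$ vanishes to second order in $L\theta_1$. Its modulus is $O(\min\{1,\lambda^2\})$.
- *Noise.* The uniform distribution on $L$ consecutive integers has Fourier coefficient at most $\min\{1,1/(2L|\theta_j|)\}$ in modulus. Since $\|\theta\|_\infty\ge|\theta|/2$, the noise contributes at most $\min\{1,\lambda^{-2}\}$.
- *Multiplication.* The last factor is the matrix $M_\theta=L^{-4}[e(\langle\theta,ab\rangle)]_{a,b\in\mathcal Q}$.

Quaternion multiplication satisfies $\langle\theta,ab\rangle=\langle\bar a\theta,b\rangle$ and $|\bar a\theta-\bar a'\theta|=|a-a'||\theta|$. Split $\mathcal Q$ into at most $(4\lambda+1)^4$ parts of diameter at most $1/(2|\theta|)$. Within one part, distinct points $\bar a\theta$ have Euclidean distance in $[|\theta|,1/2]$. Their $\ell_\infty$ distance modulo $\mathbb Z^4$ is therefore at least $|\theta|/2$.

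Applying Proposition 2 to each part and summing gives
$$\|M_\theta\|_{\rm op}^2=O\big(L^{-8}(1+\lambda)^4(L+L/\lambda)^4\big).$$
Thus $\|M_\theta\|_{\rm op}=O(L^{-2}\max\{\lambda^2,\lambda^{-2}\})$. The product of the three factors has norm $O(L^{-2})$ uniformly in $\theta$. Parseval's identity completes the proof. □

## B PROOF OF THE UPPER BOUND

### B.1 Preliminaries

We use the parameters (3) and write $\Phi=\Phi_r$. Constants depend only on $p$ and $r$. The all-ones matrix is $\mathbf 1$.

**Lemma 3 (One step).** *There is $c\in(0,1)$ with the following property. Let $A\ge0$ have rank at most $p$ and no zero row or column. Then there are an atom $z$ and a strictly positive random atom $h$, taking finitely many values, such that*
$$\mathbb Eh+z\circ A=\mathbf 1,\qquad \mathbb E\,\Phi(h^{1/k}\circ A)^k\le(1-c)\,\Phi(A)^k .$$

**Lemma 4 (High powers).** *If $G$ has rank at most $p$ and entries in $[0,1]$, then $G^{2p+1}$ is a finite sum of atoms $z_w$ with $\sum_w\|z_w\|_\infty=O(1)$.*

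### B.2 Proof of Theorem 3

We may assume $X\ne0$. Delete its zero rows and columns, keeping $n,m$ for the original sizes. For $A,E\ge0$, define
$$\Gamma(A,E)=\inf\Big\{\sum_w\|z_w\circ A^{k-1}\|_s:\ E\circ A=\sum_wz_w\Big\},$$
where the infimum is over finite sums of atoms. This quantity is subadditive and positively homogeneous in $E$. For a positive atom $h$, multiplying each $z_w$ by $h^{1-1/k}$ shows that
$$\Gamma(h^{1/k}\circ A,E)=\Gamma(A,h\circ E). \tag{5}$$

Let $A$ range over the positive row and column rescalings of $X$. Say that $E$ has *order* $\ell$ if $E\le\mathbf 1$ and $E=z\circ A^\ell$ for some atom $z$, with $A^0=\mathbf 1$. This property is the same for every rescaling $A$.

Let $C_\ell$ be the supremum of $\Gamma(A,E)/\Phi(A)^k$ over all such $A$ and all $E$ of order $\ell$. Decomposing into single entries shows that $C_\ell\le nm<\infty$.

**Raising the order.** Take $h,z$ from Lemma 3. Then $E=\mathbb E[h\circ E]+z\circ A\circ E$. The last term has order $\ell+1$, because $z\circ A\le\mathbf 1$. By (5),
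$$C_\ell\le(1-c)C_\ell+C_{\ell+1}.$$
Hence $C_0\le c^{-2p}C_{2p}$.

**The last order.** Let $E=z\circ A^\ell$ have order $\ell=2p$. Put $M=z^{1/(\ell+k)}\circ A$, so that $M^{\ell+k}=E\circ A^k$. The matrices $M$ and $E\circ A$ have the same support. Restrict to their nonzero rows and columns, on which $z>0$.

Apply Proposition 3 to $M$ with exponent $r^*=s(\ell+k)$. The positive atom $Z=(\sum_l|x_l|)\otimes(\sum_l|y_l|)$ satisfies
$$M\le Z,\qquad \|Z\|_{r^*}\le p^2\|M\|_{r^*}.$$
The entrywise quotient $G=M/Z$ has rank at most $p$ and entries in $[0,1]$. Write $G^{\ell+1}=\sum_wz_w$ using Lemma 4.

There is a positive atom $z'$ with $E\circ A=z'\circ G^{\ell+1}$. So the atoms $z'\circ z_w$ sum to $E\circ A$, and
$$z'\circ z_w\circ A^{k-1}=z_w\circ G^{k-1}\circ Z^{\ell+k}\le\|z_w\|_\infty Z^{\ell+k}.$$
It follows that
$$\Gamma(A,E)=O(\|Z\|_{r^*}^{\ell+k})=O(\|E\circ A^k\|_s)=O(\|A\|_r^k)=O(\Phi(A)^k),$$
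where the last step uses Proposition 3. Thus $C_{2p}$ and $C_0$ are $O(1)$.

Finally, $\Gamma(X,\mathbf 1)\le C_0\|X\|_r^k\le C_0(nm)^{1/s}$. Dividing by $(nm)^{1/s}$ proves the theorem. □

### B.3 Proof of Theorem 4

Put $\gamma=1-1/s$. As $r\to2$, we have $1/\gamma\to\kappa/(\kappa-1)=\sqrt{p/8}+1$. Choose $r$ so that $\gamma>1/\beta'$, and take the decomposition of Theorem 3.

Write each atom $f\otimes g$ as a nonnegative combination of indicators of the rectangles $\{f\ge x\}\times\{g\ge y\}$. Given $B\ge1$, keep the rectangles that contain at least a $B^{-2}$ fraction of all entries. Let $Y\le X$ be their weighted sum.

**Level.** Consider a kept rectangle with weight $\lambda$, row fraction $a$ and column fraction $b$. Give it one embedding coordinate. That coordinate equals $\sqrt\lambda\,(b/a)^{1/4}$ on its rows, $\sqrt\lambda\,(a/b)^{1/4}$ on its columns, and zero elsewhere. These embeddings represent $Y$.

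For each row $i$ of the rectangle, the coordinate adds $\lambda b/\sqrt{ab}\le B\lambda b$ to $\|u_i\|_2^2$. Hence $\|u_i\|_2^2$ is at most $B$ times the mean of row $i$ of $Y$, and so at most $B$. The same holds for columns.

**Error.** Fix one atom, and sort rows and columns by decreasing $f$ and $g$. Every entry $(i,j)$ of a discarded rectangle then has $ij/(nm)<B^{-2}$. By the area under a hyperbola, such entries form a fraction at most $B^{-2}(1+2\ln B)$.

Since $0\le Y\le X\le\mathbf 1$ and $k\le2$, we have $(X-Y)^2\le(X-Y)\circ X^{k-1}$. Hölder's inequality, applied to each atom, gives
$$\operatorname{rms}(X-Y)^2\le\big(B^{-2}(1+2\ln B)\big)^\gamma\sum_w\|z_w\circ X^{k-1}\|_{L^s}=O_{p,\beta'}(B^{-2/\beta'}).$$
Take $B$ to be a large constant times $\eta^{-\beta'}$. □

### B.4 Proof of Lemma 3

**Step 1: normalization.** Scale $A$ so that $\Phi(A)=1$, and let $\alpha,\alpha'\ge0$ attain the maximum. Both vectors are strictly positive. Otherwise, raising all zero coordinates to $\epsilon$ would gain $\Omega(\epsilon^2)$ while changing the norms by $O(\epsilon^{r'})$, and $r'>2$.

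Define probability vectors and a kernel by
$$\mu_i=\alpha_i^{r'},\qquad \nu_j=(\alpha'_j)^{r'},\qquad K_{ij}=\frac{\alpha_iA_{ij}\alpha'_j}{\mu_i\nu_j}.$$
The first-order conditions give $\sum_j\nu_jK_{ij}=\sum_i\mu_iK_{ij}=1$. The averaging operator $(Kg)_i=\sum_j\nu_jK_{ij}g_j$ and its adjoint $K^*$ therefore preserve constants. They also contract the $L^2$ and supremum norms. Below, norms of row and column functions use $\mu$ and $\nu$.

Take a singular value decomposition $K=\sum_l\sigma_l\phi_l\otimes\psi_l$ with at most $p$ terms. We have $0<\sigma_l\le1$, and we may take $\sigma_1=1$ and $\phi_1=\psi_1=1$.

**Step 2: truncation.** Let $x_i=(\sqrt{\sigma_l}\phi_l(i))_l$ and $y_j=(\sqrt{\sigma_l}\psi_l(j))_l$, so that $K_{ij}=\langle x_i,y_j\rangle$. Define
$$\delta(H)=H\,\mathbb E_\mu\big[|x|1_{|x|>H}\big]+H\,\mathbb E_\nu\big[|y|1_{|y|>H}\big].$$
Then $\int_0^\infty\delta(H)\,dH/H=\mathbb E|x|^2+\mathbb E|y|^2\le2p$. Let $\vartheta>0$ be a constant to be chosen in Step 5. Some $H\in[1,e^{3p/\vartheta}]$ has $\delta(H)\le\vartheta$.

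Put $I=\{i:|x_i|\le H\}$ and $J=\{j:|y_j|\le H\}$. Since $H\ge1$, we have $\mu(I^c)+\nu(J^c)\le\vartheta$. The inequality $K_{ij}^2\le|x_i||y_j|K_{ij}$ and the marginal conditions give
$$\mathbb E_{\mu\otimes\nu}\big[K^2(1_{I^c\times J}+1_{I\times J^c})\big]\le\delta(H)\le\vartheta .$$
Set $e_l=1_{I^c}K(1_J\psi_l)-1_IK(1_{J^c}\psi_l)$. Its two terms have disjoint supports, so Cauchy–Schwarz yields
$$K(1_J\psi_l)=\sigma_l1_I\phi_l+e_l,\qquad \|e_l\|_2^2\le\vartheta. \tag{6}$$
The symmetric statement holds for $K^*$.

**Step 3: the random atom.** Let $\epsilon_l$ be independent uniform signs, and let $c_l=\kappa/(1+\sigma_l)$. Define
$$
\begin{aligned}
\xi&=\sum_l\epsilon_l\sqrt{\sigma_l}\,1_I\phi_l,&\qquad \zeta&=-\sum_l\epsilon_l\sqrt{\sigma_l}\,1_J\psi_l,\\
\xi'&=\sum_l\epsilon_lc_l\sqrt{\sigma_l}\,1_I\phi_l,& \zeta'&=-\sum_l\epsilon_lc_l\sqrt{\sigma_l}\,1_J\psi_l .
\end{aligned}
$$
These four functions, as well as $K\zeta'$ and $K^*\xi'$, are bounded by $2\sqrt p\,H$.

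For a small constant $t>0$, let $h=(1+t\xi)\otimes(1+t\zeta)$. Then $h>0$ and
$$\mathbb Eh=\mathbf 1-t^2\,1_{I\times J}\circ K.$$
This has the required form $\mathbf 1-z\circ A$.

**Step 4: a Schur test.** Write the vectors in the definition of $\Phi$ as $(\alpha_iF_i)_i$ and $(\alpha'_jG_j)_j$. Then
$$\Phi(h^{1/k}\circ A)=\max_{\|F\|_{r'},\|G\|_{r'}\le1}\ \sum_{i,j}\mu_i\nu_jK_{ij}h_{ij}^{1/k}F_iG_j .$$
Apply Cauchy–Schwarz with the weight $(1+t\zeta'_j)/(1+t\xi'_i)$ and its reciprocal. Since $2/k=\kappa$, the square of the sum is at most $\mathbb E_\mu[F^2P]\,\mathbb E_\nu[G^2Q]$, where
$$P=\frac{(1+t\xi)^\kappa(1+tK\zeta')}{1+t\xi'},\qquad Q=\frac{(1+t\zeta)^\kappa(1+tK^*\xi')}{1+t\zeta'} .$$

Let $\tau=r/(2-r)$, so that $2/r'+1/\tau=1$ and $\tau>k$. Hölder's inequality gives $\Phi(h^{1/k}\circ A)^2\le\|P\|_\tau\|Q\|_\tau$. The AM–GM and Jensen inequalities then give
$$\mathbb E\,\Phi(h^{1/k}\circ A)^k\le\Big(\frac{\mathbb EP^\tau+\mathbb EQ^\tau}2\Big)^{k/\tau}. \tag{7}$$
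On the right, expectations are over both the signs and the row or column.

**Step 5: the drift.** By (6), $K\zeta'=-\xi''+\omega$, where
$$\xi''=\sum_l\epsilon_lc_l\sigma_l^{3/2}1_I\phi_l,\qquad \omega=-\sum_l\epsilon_lc_l\sqrt{\sigma_l}\,e_l .$$
Since $c_l\le2$ and $c_l\sigma_l\le1$, we have $\mathbb E\omega^2\le4p\vartheta$ and $\mathbb E\xi''^2\le p$. Consequently,
$$\mathbb E(K\zeta')^2\ge\mathbb E\xi''^2-4p\sqrt\vartheta .$$

The choice of $c_l$ gives $\kappa\xi=\xi'+\xi''$. The linear term of $\ln P$ is therefore $t\omega$, which has mean zero. Taylor expansion yields
$$\mathbb EP^\tau=1+\frac{\tau t^2}2\,\mathbb E\big[\tau\omega^2+\xi'^2-(K\zeta')^2-\kappa\xi^2\big]+O(t^3). \tag{8}$$
By the bounds in Step 3, the constant in the remainder depends only on $p$, $r$ and $\vartheta$.

Independence of the signs gives
$$\mathbb E[\xi'^2-\xi''^2-\kappa\xi^2]=\kappa\sum_l\chi(\sigma_l)\,\|1_I\phi_l\|_2^2,\qquad \chi(\sigma)=\sigma\Big(\kappa\frac{1-\sigma}{1+\sigma}-1\Big).$$
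Here $\chi(1)=-1$. Whenever $\chi(\sigma)>0$,
$$\chi(\sigma)=\frac{\sigma\big((\kappa-1)-(\kappa+1)\sigma\big)}{1+\sigma}\le(\kappa-1)\sigma-2\sigma^2\le\frac{(\kappa-1)^2}8=\frac1p .$$
All weights $\|1_I\phi_l\|_2^2$ are at most 1, and the first is at least $1-\vartheta$. The sum over $l$ is thus at most $-(1-\vartheta)+(p-1)/p=\vartheta-1/p$.

It follows that the expectation on the right of (8) is at most
$$\kappa(\vartheta-1/p)+4p\sqrt\vartheta+4p\tau\vartheta .$$
Choose $\vartheta$ so that this is at most $-1/(2p)$. Then choose $t$ so that $\mathbb EP^\tau\le1-\tau t^2/(8p)$. Both choices depend only on $p$ and $r$. The same bound holds for $Q$ by symmetry, and (7) proves the lemma. □

### B.5 Proof of Lemma 4

Put $N=2p+1$. Let $S$ be the supremum of $\inf\sum_w\|z_w\|_\infty$ over all eligible $G$ of size at most $n\times m$. Single-entry atoms show that $S\le nm$. We bound $S$ independently of the size.

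Proposition 3 with exponent $\infty$ gives $G_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in[-1,1]^p$. Let $M=2(8p)^N$, and split this cube into $M^p$ cells of side $2/M$. This splits $G$ into at most $M^{2p}$ blocks.

On one block, fix an entry $g_0=\langle x_0,y_0\rangle$. The identity $G_{ij}=g_0+\langle x_i-x_0,y_j\rangle+\langle x_0,y_j-y_0\rangle$ expresses the block as
$$g_0\mathbf 1+\frac2M\sum_{l=1}^{2p}f_l\otimes g_l,\qquad \|f_l\|_\infty,\|g_l\|_\infty\le1 .$$

- *If $g_0\ge4p/M$,* use $\mathbf 1+f\otimes g=\frac12(1+f)\otimes(1+g)+\frac12(1-f)\otimes(1-g)$. The block is then a sum of $4p+1$ atoms. Its $N$th power is a sum of $(4p+1)^N$ atoms, each with entries at most 1.
- *Otherwise,* all entries of the block are at most $8p/M$. After rescaling, its $N$th power costs at most $(8p/M)^NS$.

Summing over blocks gives
$$S\le M^{2p}(4p+1)^N+M^{2p}(8p/M)^NS=M^{2p}(4p+1)^N+S/2 .$$
Hence $S\le2M^{2p}(4p+1)^N$. □

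## C PROOF OF THEOREM 1

**Lower bounds.** Take $d=\lfloor2\beta\rfloor-2\ge2$. The matrices (2) have rank at most $(d+2)(2d+3)\le8\beta^2=p$.

For small $\eta$, choose the largest odd $L$ with $c_dL^{-4}\ge\eta$. Theorem 2 gives $\mathcal N=\Omega(\eta^{-(d-1)/2})$, and $(d-1)/2\ge\beta-2$. Since $\operatorname{rms}(UV^\top)\le1+\eta$, Proposition 1 gives (a) and (c).

For large $n$, choose the largest odd $L$ whose matrix fits in size $n\times n$, and pad it with zeros. An exact fit needs level
$$\Omega\big(n^{(2d-2)/(4d+4)}\big)=\Omega\big(n^{1/2-1/(d+1)}\big).$$
Since $d+1\ge2\beta-2$, this gives (b). The all-ones matrix covers the remaining values of $\eta$ and $n$, after decreasing $c$.

**Upper bounds.** Part (a) is Theorem 4 with $\beta'=\beta+2$. For (c), take such a model with error $\eta/2$ and level at most $B=O(\eta^{-\beta'})$. Then apply Proposition 1 with $q'=\lceil4B^2/\eta^2\rceil$.

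For (b), apply Theorem 4 with $\beta'=\beta+3/2$ and $\eta=n^{-1/(2\beta'+2)}$. The residual $X-UV^\top$ is nonnegative. By Markov's inequality, at least half of its rows have Euclidean norm at most $\lambda=\sqrt{2n}\,\eta$.

For each of these users, append the residual row divided by $\sqrt\lambda$ to $u_i$. For each item $j$, append $\sqrt\lambda$ times the $j$th standard basis vector to $v_j$. These rows are now fitted exactly, and each squared norm has grown by at most $\lambda$.

Set the other users' embeddings to zero, and repeat on their rows with fresh coordinates. At most $1+\log_2n$ rounds are needed, so the final level is
$$O\big((1+\log n)(\eta^{-\beta'}+\sqrt n\,\eta)\big)=O\big((1+\log n)\,n^{\frac12-\frac1{2\beta+5}}\big)=O\big(n^{\frac12-\frac1{2\beta+6}}\big).\qquad\square$$
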